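\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Cscr}{\mathcal{C}}
\newcommand{\Escr}{\mathcal{E}}
\newcommand{\Hscr}{\mathcal{H}}
\newcommand{\Lscr}{\mathcal{L}}
\newcommand{\Qscr}{\mathcal{Q}}
\newcommand{\NS}{\mathcal{NS}}
\newcommand{\Uscr}{\mathcal{U}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\top}}

\title{\bf The Quantum Advantage in Quadratic and Estimation Teams: Coordination Dilemmas that Entanglement Cannot Exploit}
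\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-agent binary teams classified by Deshpande and Kulkarni, a cost structure admits a quantum advantage exactly when it admits a no-signalling advantage, and both are traced to a coordination dilemma. We show that the two advantages separate in static teams with three or more agents and compact convex action sets. There is a three-agent quadratic cost for which entanglement gains nothing under \emph{any} information structure, although under suitable ones no-signalling strategies recover almost the whole value of centralisation. This follows from a general criterion: a quadratic cost has no quantum advantage if it is the sum of a convex quadratic and a convex quadratic whose couplings have been reversed in sign. For quadratic costs convex in each agent's own action, the criterion completes the classification of exchangeable teams, and of scalar-action teams that have three agents, a single aggregate or a star of couplings. In these families a no-signalling advantage exists if and only if the cost is nonconvex, and a quantum advantage if and only if it is nonconvex in the actions of some \emph{pair} of agents. For $n$-agent estimation by averaging, with bounded actions and a smooth nonconvex loss, we find to leading order the effort cost that removes the quantum advantage. It is $2/n$ times the effort cost that removes the no-signalling advantage.
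\end{abstract}

\section{Introduction}
Agents who share an entangled state can sometimes attain a lower cost in a static team than agents who share only classical randomness~\cite{dk22}. Deshpande and Kulkarni~\cite{dk23} asked which features of the \emph{cost} are responsible for this quantum advantage. They grouped two-agent binary teams into classes with a fixed cost structure and a free prior, and determined the classes in which some instance has an advantage. These classes contain a \emph{coordination dilemma}: an unobserved state decides whether the agents ought to match or mismatch their actions. The authors suggested that the dilemma would continue to describe the advantage in more general teams.

Every class eliminated in~\cite{dk23} is eliminated by showing that even no-signalling strategies do not help. The same route disposes of convex teams, such as those of Radner~\cite{radner}, since each agent can replace a random action by its mean. This leaves a basic question open. Is the absence of a quantum advantage from an entire class always explained by the absence of communication? Or are there costs whose dilemma can be resolved without communication, and yet never by entanglement?

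We show that there are such costs, and that they occur among quadratic teams. The simplest has three agents with actions $u_i\in[-1,1]$:
\begin{equation}\label{eq:three}
\ell=2(u_1^2+u_2^2+u_3^2)-(s_1u_1+s_2u_2+s_3u_3)^2,
\end{equation}
where the signs $s_i$ are chosen by nature. Whatever the observation alphabets, the prior and the entangled state, some deterministic strategy does at least as well as the quantum one. Yet there are priors under which no quantum strategy goes below $-\epsilon$, while a no-signalling strategy comes within $\epsilon$ of $-3$, the least value of $\ell$.

The cost \eqref{eq:three} is obtained from a convex quadratic by reversing the sign of every coupling between distinct agents. We call this operation the \emph{mirror}. Our main theorem says that, on compact convex action sets, the sum of a convex quadratic and the mirror of another admits no quantum advantage. Together with two constructions, this classifies several families of quadratic teams that are convex in each agent's own action, including the exchangeable ones of every size. In these families no-signalling strategies can exploit every dilemma, whereas entanglement helps only if two of the agents already face a dilemma by themselves. The same rule holds to leading order in decentralised estimation by averaging, with bounded actions and a smooth loss. There, for a fixed positive quadratic effort cost, the quantum advantage is exactly zero once the team exceeds a finite size, and this size does not depend on the information structure.

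Separations between quantum and no-signalling strategies are known for nonlocal computation~\cite{linden} and for `guess your neighbour's input'~\cite{almeida}. Both prescribe how the observations are related to the state. If that relation is left free, as in~\cite{dk23}, both costs contain the CHSH game and so admit a quantum advantage. To our knowledge, no cost was previously known to separate the two advantages when the information structure is free. Quantum and no-signalling relaxations of teams are surveyed in~\cite{saldi}, and~\cite{baruah} studies a change of information structure for the CHSH cost.

Our elimination argument looks at the product vector having the largest overlap with an extremal eigenvector. Jeronimo, Wu and Xu~\cite{jwx} use this device, with its first- and second-order optimality conditions, to prove de Finetti theorems, and call it argmax rounding. Those theorems, like the product-state bounds of~\cite{bh}, are approximations. Here the rounding error is bounded by a variance that the agents recover when they play their mean actions, so the conclusion is exact. Our constructions adapt chained Bell inequalities~\cite{bc}, the locally consistent correlations of~\cite{cmm}, and the use of squeezed states in many-body Bell tests~\cite{tura}.

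Section~\ref{sec:classes} sets up the problem classes and Section~\ref{sec:strategies} the strategies. Section~\ref{sec:mirror} introduces the mirror. Section~\ref{sec:main} states the main results and eliminates the classes without an advantage. Section~\ref{sec:exist} constructs the advantages and completes the proofs.

\section{The Problem Classes and their Coordination Dilemmas}\label{sec:classes}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\Ibf$ for the identity, $\one$ for the all-ones vector and $\iota$ for $\sqrt{-1}$. Inner products are linear in the second argument. If $\nu$ is a finitely supported complex-valued function, then $\nu[g]:=\sum_u\nu(u)g(u)$. A symmetric matrix $K$ on $\Real^{d_1}\times\dots\times\Real^{d_n}$ has blocks $K_{ij}$, and $\Delta(K)$ is its block diagonal part.

\subsection{Team decision problems}
There are $n\geq2$ agents. Nature draws $(\xi_1,\dots,\xi_n,\xi_W)$ from a prior $\Pbb$ on a product of finite sets $\Xi_1\times\dots\times\Xi_n\times\Xi_W$. Agent $i$ sees only $\xi_i$ and picks $u_i$ from a nonempty compact set $\Uscr_i\subset\Real^{d_i}$. Put $\xi=(\xi_1,\dots,\xi_n)$ and $u=(u_1,\dots,u_n)$. The team pays $\ell(u,\xi_W)$, which is continuous in $u$. An \emph{instance} $D$ consists of the alphabets, the prior, the action sets and $\ell$. The alphabets may be of any finite size.

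\subsection{Coordination dilemma}
Let $s_i=s_i(\xi_W)\in\{-1,1\}$ and consider the cost
\begin{equation}\label{eq:qK}
q_K(u,\xi_W):=\sum_{i,j}s_is_j\,u_i\tp K_{ij}u_j,
\end{equation}
where $K_{ii}\succeq0$ for all $i$. The diagonal blocks price each agent's effort. The other blocks couple the agents, and the state can reverse these couplings.

Suppose that $v\tp Kv<0$ for some $v=(v_1,\dots,v_n)$. The joint actions $(s_iv_i)_i$ and $(-s_iv_i)_i$ are then both better than inaction, although no agent gains by acting alone. To profit, agents $i$ and $j$ should choose equal signs when $s_is_j=1$ and opposite signs otherwise, without observing $s_is_j$. We therefore say that $K$ has a \emph{coordination dilemma} if $K\not\succeq0$. It has a \emph{pair dilemma} if $v$ can be chosen with only two nonzero blocks.

For example, take $n=2$, $K_{11}=K_{22}=0$ and $K_{12}=-1/4$, and read $u_i\in[-1,1]$ as the mean of a $\pm1$ action. Then $q_K-1/2$ is the coordinate-anti-coordinate cost of~\cite{dk23}, with the two states weighted equally. The cost \eqref{eq:three} has $K=2\Ibf-\one\one\tp$. It has a dilemma, with $v=\one$, but no pair dilemma.

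\subsection{Problem classes}
\begin{definition}[Quadratic class]
Let $K$ be symmetric with $K_{ii}\succeq0$ for all $i$. The class $\Cscr(K)$ consists of all instances with convex action sets and cost
\[
\ell(u,\xi_W)=q_K(u,\xi_W)+\sum_if_i(u_i,\xi_W),
\]
where each $f_i$ is continuous and convex in $u_i$.
\end{definition}
Only $K$ is fixed. The alphabets, the prior, the action sets, the signs and the private costs $f_i$ all vary within the class.

\subsection{Decentralised estimation}
Suppose that a fusion centre estimates a vector $\theta(\xi_W)\in\Real^d$ by averaging the agents' reports. Each report arrives with a state-dependent polarity, and the error is charged through a loss $h:\Real^d\to\Real$. Call $h$ \emph{smooth} if
\begin{equation}\label{eq:fourier}
h(y)=p(y)+\int e^{\iota t\cdot y}\,\hat h(dt),
\end{equation}
where $p$ is a real polynomial of degree at most two and $\hat h$ is a finite complex measure with
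\[
b:=\int|t|^3\,|\hat h|(dt)<\infty.
\]
Any quadratic plus a Schwartz function is smooth. A smooth loss has bounded second and third derivatives. Let $\kappa\geq0$ be the least number for which $h+\kappa|\cdot|^2$ is convex. For instance, the bounded loss $1-e^{-y^2}$ has $\kappa=2e^{-3/2}$.

\begin{definition}[Estimation class]
Let $h$ be smooth and $c\geq0$. The class $\Escr_n(h,c)$ consists of all $n$-agent instances whose action sets are convex subsets of the unit ball of $\Real^d$ and whose cost is
\begin{equation}\label{eq:est}
\ell=h\Big(\frac1n\sum_is_iu_i-\theta\Big)+\frac cn\sum_i|u_i|^2+\sum_if_i.
\end{equation}
Here $\theta$ and the signs $s_i$ are functions of $\xi_W$, and $f_i=f_i(u_i,\xi_W)$ is continuous and convex in $u_i$.
\end{definition}

\section{Strategies and their Advantages}\label{sec:strategies}
\subsection{Decision strategies}
A strategy assigns to every $\xi\in\prod_i\Xi_i$ a finitely supported distribution $Q(\cdot|\xi)$ on $\prod_i\Uscr_i$. Its cost is
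\[
J(Q;D):=\Ebb\sum_uQ(u|\xi)\,\ell(u,\xi_W),
\]
where $\Ebb$ is the expectation under $\Pbb$.

\subsubsection{Local strategies ($\Lscr$)}
These are mixtures of deterministic strategies $u_i=\gamma_i(\xi_i)$.

\subsubsection{Quantum strategies ($\Qscr$)}
The agents share a density matrix $\rho$ on a product $\bigotimes_i\Hscr_i$ of finite dimensional Hilbert spaces. For each $\xi_i$, agent $i$ has finitely many orthogonal projections $P^{(i)}_{u_i}(\xi_i)$ that sum to $\Ibf$, and
\[
Q(u|\xi)=\Tr\Big(\rho\bigotimes_iP^{(i)}_{u_i}(\xi_i)\Big).
\]
Allowing separable spaces and general measurements with Borel outcomes would not change the optimal cost. One rounds the outcomes to a finite net, truncates the state and applies Naimark's dilation.

\subsubsection{No-signalling strategies ($\NS$)}
These are the strategies for which the joint distribution of the actions of any set of agents depends only on the observations of those agents.

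\subsection{Advantages}
Let $J^*_S(D):=\inf_{Q\in S}J(Q;D)$. Since $\Lscr\subset\Qscr\subset\NS$,
\[
J^*_\Lscr(D)\geq J^*_\Qscr(D)\geq J^*_\NS(D).
\]
\begin{definition}[\cite{dk23}]
A class admits a \emph{quantum advantage} if $J^*_\Qscr(D)<J^*_\Lscr(D)$ for some $D$ in it. It admits a \emph{no-signalling advantage} if $J^*_\NS(D)<J^*_\Lscr(D)$ for some $D$ in it.
\end{definition}

The following standard observation is our point of comparison.
\begin{proposition}\label{prop:jensen}
If the action sets are convex and $\ell$ is convex in $u$, then $J^*_\NS(D)=J^*_\Lscr(D)$.
\end{proposition}
\begin{IEEEproof}
Under $Q\in\NS$ the mean of $u_i$ given $\xi$ is a function $\gamma_i(\xi_i)\in\Uscr_i$. By Jensen's inequality, the deterministic strategy $\gamma$ costs at most $J(Q;D)$.
\end{IEEEproof}

\section{Equivalences among Convexity Conditions}\label{sec:mirror}
The \emph{mirror} of a symmetric block matrix $K$ is
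\[
\widetilde K:=2\Delta(K)-K.
\]
It keeps the effort costs and exchanges coordination with anti-coordination for every pair of agents. With two agents this only relabels the actions of one of them. With three or more it need not be a relabelling, and it can destroy convexity.

\begin{definition}
$K$ is \emph{mirror convex} if $K=A+\widetilde B$ for some $A,B\succeq0$. It is \emph{pairwise convex} if its restriction to every two agents is positive semidefinite, that is, if it has no pair dilemma.
\end{definition}
Mirror convexity is a semidefinite feasibility condition on $K$ alone. The matrix $2\Ibf-\one\one\tp$ of \eqref{eq:three} satisfies it, being the mirror of $\one\one\tp$. The next two propositions are proved in Appendix~\ref{app:mirror}.

\begin{proposition}\label{prop:invariance}
\textit{(Local changes of variables)} The mirror convex matrices form a convex cone. This cone is preserved by $K\mapsto T\tp KT$ for block diagonal $T$, and all its members are pairwise convex.
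\end{proposition}

\begin{proposition}\label{prop:families}
\textit{(Equivalence with pairwise convexity)} A pairwise convex $K$ is mirror convex in each of the following families.
\begin{enumerate}
\item[(a)] \emph{Exchangeable teams:} $K_{ii}=R$ and $K_{ij}=S$ for all $i\neq j$, where $R$ and $S$ are symmetric matrices of any size.
\item[(b)] \emph{Three agents} with scalar actions.
\item[(c)] \emph{A single aggregate:} the actions are scalar and $K_{ij}=\sigma a_ia_j$ for all $i\neq j$, with $\sigma\in\{-1,1\}$ and $a\in\Real^n$.
\item[(d)] \emph{Stars:} the actions are scalar and $K_{ij}=0$ for all distinct $i,j\geq2$.
\end{enumerate}
\end{proposition}

\section{Main Results}\label{sec:main}
\begin{theorem}\label{thm:quad}
Let $K$ be symmetric with $K_{ii}\succeq0$ for all $i$.
\begin{enumerate}
\item $\Cscr(K)$ admits a no-signalling advantage if and only if $K$ has a coordination dilemma.
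\item If $K$ is mirror convex, then $\Cscr(K)$ does not admit a quantum advantage.
\item If $K$ has a pair dilemma, then $\Cscr(K)$ admits a quantum advantage.
\end{enumerate}
Consequently, for $K$ in any family of Proposition~\ref{prop:families}, $\Cscr(K)$ admits a quantum advantage if and only if $K$ has a pair dilemma.
\end{theorem}

The last statement does not extend to every $K$, as Proposition~\ref{prop:collective} will show.

\begin{theorem}\label{thm:est}
Let $h$ be smooth, $c\geq0$ and $n\geq2$. The class $\Escr_n(h,c)$
\begin{enumerate}
\item admits a no-signalling advantage if and only if $c<\kappa$;
\item does not admit a quantum advantage if
\[
c\geq\frac{2\kappa}n+\frac{104\,b}{n^{3/2}};
\]
\item admits a quantum advantage if $c<2\kappa/n$.
\end{enumerate}
\end{theorem}

Thus for $0<c<\kappa$ there is a no-signalling advantage at every team size, and a quantum advantage at only finitely many. In this section we prove part 2) of both theorems.

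\subsection{Replacing a quantum strategy by a complex-valued one}
We give up the positivity of $Q(\cdot|\xi)$ and obtain in exchange a strong limit on its correlations.

\begin{definition}
Let $\mu_i$ be finitely supported probability distributions on the sets $\Uscr_i$. A finitely supported $\nu:\prod_i\Uscr_i\to\mathbb C$ is \emph{pair-bounded} by $(\mu_i)$ if $\nu[1]=1$ and
\begin{equation}\label{eq:finner}
\Big|\nu\Big[\prod_ig_i(u_i)\Big]\Big|\leq\prod_i\mu_i\big[|g_i|^2\big]^{1/2}
\end{equation}
for all complex-valued functions $g_1,\dots,g_n$.
\end{definition}
The name comes from Finner's inequality~\cite{finner}, by which \eqref{eq:finner} holds when the actions are generated from independent classical sources, each seen by at most two agents. A fair coin shared by three agents violates it.

\begin{lemma}\label{lem:argmax}
Let $D$ be any instance and $Q\in\Qscr$. There are distributions $\mu_i(\cdot|\xi_i)$ on $\Uscr_i$ and, for each $\xi$, a function $\nu_\xi$ pair-bounded by $(\mu_i(\cdot|\xi_i))_i$, such that
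\begin{equation}\label{eq:lower}
J(Q;D)\geq\Ebb\,\re\nu_\xi[\ell(\cdot,\xi_W)].
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $J(Q;D)=\Tr(\rho H)$ for the Hermitian matrix
\[
H:=\Ebb\sum_u\ell(u,\xi_W)\bigotimes_iP^{(i)}_{u_i}(\xi_i).
\]
Let $\lambda$ be its least eigenvalue and $\psi$ a corresponding eigenvector. Choose unit vectors $\phi_i\in\Hscr_i$ so that $\phi=\bigotimes_i\phi_i$ maximises $|\langle\phi,\psi\rangle|$. The maximum exists by compactness, and it is positive because product vectors span the space. Rescale $\psi$ so that $\langle\phi,\psi\rangle=1$. Then, for all $w_i\in\Hscr_i$,
\begin{equation}\label{eq:inj}
|\langle w_1\otimes\dots\otimes w_n,\psi\rangle|\leq\prod_i\|w_i\|.
\end{equation}
Define
\begin{align*}
\mu_i(u_i|\xi_i)&:=\|P^{(i)}_{u_i}(\xi_i)\phi_i\|^2,\\
\nu_\xi(u)&:=\Big\langle\bigotimes_iP^{(i)}_{u_i}(\xi_i)\phi_i,\ \psi\Big\rangle.
\end{align*}
Then $\nu_\xi[1]=\langle\phi,\psi\rangle=1$. Given $g_i$, put $w_i=\sum_{u_i}\overline{g_i(u_i)}P^{(i)}_{u_i}(\xi_i)\phi_i$. The projections are mutually orthogonal, so $\|w_i\|^2=\mu_i[|g_i|^2]$, and \eqref{eq:inj} becomes \eqref{eq:finner}. Finally,
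\[
\Ebb\,\nu_\xi[\ell(\cdot,\xi_W)]=\langle\phi,H\psi\rangle=\lambda\leq\Tr(\rho H).
\]
Taking real parts gives \eqref{eq:lower}.
\end{IEEEproof}

The vector $\phi$ is chosen once for the whole instance. Hence $\mu_i$ depends on the observations only through $\xi_i$, and a classical agent can use it.

\begin{lemma}\label{lem:moments}
Let $\nu$ be pair-bounded by $(\mu_i)$.
\begin{enumerate}
\item If $g$ is a function of $u_i$ alone, then $\nu[g]=\mu_i[g]$.
\item If the functions $y_i(u_i)$ are real and $\mu_i[y_i]=0$, then
\begin{equation}\label{eq:second}
\Big|\sum_{i\neq j}\nu[y_iy_j]\Big|\leq\sum_i\mu_i[y_i^2],
\end{equation}
where the first sum is over ordered pairs.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Since $\nu[1]=1$, we may assume $\mu_i[g]=0$. By \eqref{eq:finner},
\[
|1+z\nu[g]|^2\leq1+|z|^2\mu_i[|g|^2]
\]
for all complex $z$. The terms of first order in $z$ force $\nu[g]=0$.

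2) Take $g_i=1+zy_i$ in \eqref{eq:finner} and square. By part 1),
\[
1+\re\Big(z^2\sum_{i\neq j}\nu[y_iy_j]\Big)\leq1+|z|^2\sum_i\mu_i[y_i^2]+O(|z|^3).
\]
Let $z\to0$ along a ray on which the expression in parentheses is real and nonnegative.
\end{IEEEproof}

For an arbitrary probability distribution, the right side of \eqref{eq:second} would need a factor $n-1$. Removing this factor is what takes us beyond Proposition~\ref{prop:jensen}.

\subsection{Elimination of the mirror convex classes}
We allow the quadratic part of the cost to depend on the state in any way.

\begin{proposition}\label{prop:elimquad}
Suppose that the action sets are convex and
\[
\ell(u,\xi_W)=u\tp K(\xi_W)u+\sum_if_i(u_i,\xi_W),
\]
where every $K(\xi_W)$ is mirror convex and every $f_i$ is convex in $u_i$. Then $J^*_\Qscr(D)=J^*_\Lscr(D)$.
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:argmax} to $Q\in\Qscr$, and let $\gamma_i(\xi_i)\in\Uscr_i$ be the mean of $\mu_i(\cdot|\xi_i)$. Fix $(\xi,\xi_W)$, drop it from the notation, and put $m=(\gamma_i(\xi_i))_i$ and
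\[
\Sigma:=\re\nu[(u-m)(u-m)\tp].
\]
By Lemma~\ref{lem:moments}, $\nu[u-m]=0$ and $\Sigma_{ii}$ is the covariance of $\mu_i$. Taking $y_i=v_i\cdot(u_i-m_i)$ in \eqref{eq:second} gives
\[
|v\tp(\Sigma-\Delta(\Sigma))v|\leq v\tp\Delta(\Sigma)v\qquad\text{for all }v.
\]
Hence both $\Sigma\succeq0$ and $\widetilde\Sigma\succeq0$. Writing $K=A+\widetilde B$ with $A,B\succeq0$, we get
\[
\Tr(K\Sigma)=\Tr(A\Sigma)+\Tr(B\widetilde\Sigma)\geq0.
\]
Also $\nu[f_i]=\mu_i[f_i]\geq f_i(m_i)$. Therefore
\[
\re\nu[\ell]=m\tp Km+\Tr(K\Sigma)+\sum_i\mu_i[f_i]\geq\ell(m).
\]
Averaging over $(\xi,\xi_W)$ and using \eqref{eq:lower}, we see that the deterministic strategy $\gamma$ costs at most $J(Q;D)$.
\end{IEEEproof}

In $\Cscr(K)$ we have $K(\xi_W)=T\tp KT$ with $T=\diag(s_1\Ibf,\dots,s_n\Ibf)$. So Propositions~\ref{prop:invariance} and~\ref{prop:elimquad} prove part 2) of Theorem~\ref{thm:quad}.

\subsection{Elimination of estimation classes}
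Let $\nu$ be pair-bounded by distributions $\mu_i$ on the unit ball of $\Real^d$, with means $m_i$. For given signs $s_i$, define
\begin{gather*}
Y:=\frac1n\sum_is_i(u_i-m_i),\qquad W:=\re\nu[YY\tp],\\
W_0:=\frac1{n^2}\sum_i\mu_i[(u_i-m_i)(u_i-m_i)\tp],
\end{gather*}
and $V:=\Tr W_0\leq1/n$. Applying \eqref{eq:second} to $y_i=s_i\,v\cdot(u_i-m_i)/n$, for all $v\in\Real^d$, shows that
\begin{equation}\label{eq:W}
0\preceq W\preceq2W_0.
\end{equation}
Since $\nu$ is not a probability distribution, a pointwise Taylor bound does not control $\nu[h]$. The next lemma, proved in Appendix~\ref{app:taylor}, provides the substitute. Its error term is proportional to $V$, which is what lets the effort cost absorb it.

\begin{lemma}\label{lem:taylor}
For smooth $h$ and every $y\in\Real^d$,
\[
\Big|\re\nu[h(y+Y)]-h(y)-\tfrac12\Tr(\nabla^2h(y)W)\Big|\leq\frac{104\,bV}{\sqrt n}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:est}, part 2)]
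Define $\gamma$ and $m$ as in Proposition~\ref{prop:elimquad}, fix $(\xi,\xi_W)$, and put $y=\frac1n\sum_is_im_i-\theta$. Since $\nabla^2h\succeq-2\kappa\Ibf$, \eqref{eq:W} gives
\[
\tfrac12\Tr(\nabla^2h(y)W)\geq-\kappa\Tr W\geq-2\kappa V.
\]
The effort term satisfies
\[
\frac cn\sum_i\nu[|u_i|^2]=\frac cn\sum_i|m_i|^2+cnV,
\]
and $\nu[f_i]\geq f_i(m_i)$. By Lemma~\ref{lem:taylor},
\[
\re\nu[\ell]-\ell(m)\geq\Big(cn-2\kappa-\frac{104\,b}{\sqrt n}\Big)V\geq0.
\]
By \eqref{eq:lower}, $\gamma$ costs at most $J(Q;D)$.
\end{IEEEproof}

\subsection{Binary and other nonconvex action sets}
When mean actions are unavailable, the same argument bounds the advantage uniformly over information structures.

\begin{corollary}\label{cor:binary}
Let $D$ have cost \eqref{eq:est} with $h$ smooth, arbitrary continuous $f_i$, and arbitrary compact action sets in the unit ball. With $\Lambda:=\frac12\sup_y\|\nabla^2h(y)\|$,
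\[
J^*_\Lscr(D)-J^*_\Qscr(D)\leq\frac\Lambda n+\frac{208\,b}{n^{3/2}}.
\]
\end{corollary}
\begin{IEEEproof}
Let the agents sample independently from the distributions $\mu_i(\cdot|\xi_i)$ of Lemma~\ref{lem:argmax}. The product distribution agrees with $\nu_\xi$ on all single-agent terms. It is itself pair-bounded, with $W_0$ in the role of $W$. By \eqref{eq:W}, $-W_0\preceq W-W_0\preceq W_0$, so the trace norm of $W-W_0$ is at most $V\leq1/n$. Now apply Lemma~\ref{lem:taylor} to $\nu_\xi$ and to the product distribution, and subtract.
\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:quad} and~\ref{thm:est}: Existence of the Advantages}\label{sec:exist}
We first treat the cost $q_G$ of \eqref{eq:qK} with scalar actions $\tau_i\in[-1,1]$. Here $G$ is a real symmetric matrix, whose diagonal may have either sign, such that
\begin{equation}\label{eq:star}
\sum_{i,j}G_{ij}<e_0:=\sum_i\min(0,G_{ii}).
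\end{equation}

\subsection{Quantum advantage from a pair dilemma}
\begin{proposition}\label{prop:pair}
If $n=2$ and \eqref{eq:star} holds, then $q_G$ has a quantum advantage under some prior.
\end{proposition}
\begin{IEEEproof}
We use the chained construction of~\cite{bc}. Condition \eqref{eq:star} implies $G_{12}<0$. Hence $q_G\geq e_0$ whenever $s_1s_2\tau_1\tau_2\leq0$. The minimum $e_*$ of $\tau\tp G\tau$ on $[-1,1]^2$ is less than $e_0$, so it is attained at a point $\tau^*$ with positive coordinates.

Take a cycle with vertices $0,\dots,2L-1$, where $L\geq2$. Nature picks an edge uniformly and shows its even end to agent 1 and its odd end to agent 2. Let $s_1s_2=-1$ on the edge $\{2L-1,0\}$ and $s_1s_2=1$ on the others. For a deterministic strategy, the product of $s_1s_2\tau_1\tau_2$ over all edges is the negative of a square. Some edge therefore has $s_1s_2\tau_1\tau_2\leq0$, and
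\[
J^*_\Lscr\geq e_*+\frac{e_0-e_*}{2L}.
\]

Now let the agents share $(|00\rangle+|11\rangle)/\sqrt2$. On seeing vertex $k$, agent $i$ measures
\[
\cos\Big(\frac{\pi k}{2L}\Big)\sigma_z+\sin\Big(\frac{\pi k}{2L}\Big)\sigma_x,
\]
where $\sigma_z,\sigma_x$ are Pauli matrices, and plays $\tau_i^*$ times the outcome. On every edge the product of the outcomes has mean $s_1s_2\cos(\pi/2L)$. The cost is
\[
e_*+2|G_{12}|\tau_1^*\tau_2^*\big(1-\cos(\pi/2L)\big)=e_*+O(L^{-2}),
\]
which is below $J^*_\Lscr$ for large $L$.
\end{IEEEproof}

\subsection{No-signalling advantage from any dilemma}
Appendix~\ref{app:ns} gives an explicit information structure with the following properties.

\begin{lemma}\label{lem:ns}
For every $n\geq2$ and $\epsilon>0$ there is a joint distribution of observations $\xi_i$ and signs $s_i$ such that:
\begin{enumerate}
\item every deterministic strategy with actions $\tau_i\in[-1,1]$ has $|\Ebb[s_is_j\tau_i\tau_j]|\leq\epsilon$ for all $i\neq j$;
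\item some no-signalling strategy with actions $\tau_i\in\{-1,1\}$ has $\Ebb[s_is_j\tau_i\tau_j]\geq1-\epsilon$ for all $i\neq j$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:ns}
If $n\geq2$ and \eqref{eq:star} holds, then $q_G$ has a no-signalling advantage under some prior.
\end{proposition}
\begin{IEEEproof}
Let $\beta=\sum_{i\neq j}|G_{ij}|$. Under the prior of Lemma~\ref{lem:ns},
\begin{equation}\label{eq:gap}
J^*_\Lscr\geq e_0-\beta\epsilon,\qquad J^*_\NS\leq\sum_{i,j}G_{ij}+\beta\epsilon.
\end{equation}
Take $\epsilon$ small.
\end{IEEEproof}

For the cost \eqref{eq:three}, Proposition~\ref{prop:elimquad} and \eqref{eq:gap} give
\[
J^*_\Qscr=J^*_\Lscr\geq-6\epsilon,\qquad J^*_\NS\leq-3+6\epsilon.
\]
Since $\ell\geq-\sum_iu_i^2\geq-3$, no centralised strategy goes below $-3$. This is the separation described in the introduction.

\subsection{Completion of the proofs}
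\begin{IEEEproof}[Proof of Theorem~\ref{thm:quad}]
Part 2) has been proved. If $K\succeq0$, Proposition~\ref{prop:jensen} excludes a no-signalling advantage. Otherwise choose $v$ with $v\tp Kv<0$, and take $\Uscr_i=\{\tau_iv_i:|\tau_i|\leq1\}$ and $f_i=0$. In terms of $\tau$ the cost is $q_G$ with $G_{ij}=v_i\tp K_{ij}v_j$. As $G_{ii}\geq0$, condition \eqref{eq:star} holds, and Proposition~\ref{prop:ns} gives part 1). If $K$ has a pair dilemma, choose $v$ with two nonzero blocks. The other agents then have the single action $0$, and Proposition~\ref{prop:pair} gives part 3). The last statement follows from Proposition~\ref{prop:families}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:est}]
Part 2) has been proved. The functions $h+\kappa|\cdot|^2$ and $\frac1n\sum_i|u_i|^2-|\frac1n\sum_is_iu_i|^2$ are convex. So \eqref{eq:est} is convex when $c\geq\kappa$, and Proposition~\ref{prop:jensen} applies.

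For the constructions, fix $y\in\Real^d$ and a unit vector $e$, and put $\kappa'=-\frac12e\tp\nabla^2h(y)e$. Take $\theta=-y$, $f_i=0$ and $u_i=\eta\tau_ie$, with $|\tau_i|\leq1$ and $\eta>0$ small. Uniformly in $\tau$ and $s$,
\[
\ell=h(y)+\frac\eta n\big(e\cdot\nabla h(y)\big)\sum_is_i\tau_i+\eta^2q_G+O(\eta^3),
\]
where $G=\frac cn\Ibf-\frac{\kappa'}{n^2}\one\one\tp$. Multiply all the $s_i$ by a common uniform sign, independent of everything else. This leaves $q_G$ unchanged and gives the linear term mean zero under every strategy. Thus any advantage for $q_G$ is also an advantage for $\ell$ when $\eta$ is small.

If $c<\kappa$, choose $y$ and $e$ with $\kappa'>c$. Then \eqref{eq:star} reads $c-\kappa'<\min(0,c-\kappa'/n)$, which is true, and Proposition~\ref{prop:ns} gives part 1). If $c<2\kappa/n$, choose $\kappa'>cn/2$ and give all but two agents the action set $\{0\}$. For the remaining $2\times2$ block of $G$, \eqref{eq:star} reads
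\[
\frac{2c}n-\frac{4\kappa'}{n^2}<\min\Big(0,\frac{2c}n-\frac{2\kappa'}{n^2}\Big).
\]
This is also true, and Proposition~\ref{prop:pair} gives part 3).
\end{IEEEproof}

\subsection{A quantum advantage without a small dilemma}
Mirror convexity cannot be replaced by pairwise convexity in Theorem~\ref{thm:quad}, nor by convexity in any bounded number of agents. The example uses collective squeezing, in the spirit of~\cite{tura}.

\begin{proposition}\label{prop:collective}
For every $k\geq2$ there is a matrix $K$, with scalar blocks and more than $k$ agents, such that all its $k\times k$ principal submatrices are positive semidefinite and $\Cscr(K)$ admits a quantum advantage.
\end{proposition}
\begin{IEEEproof}
Let $m\geq4k^2$ be a power of two and let $O$ be an $m\times m$ orthogonal matrix with entries $\pm1/\sqrt m$. For a large integer $r$, put $\alpha=2^{-r}$ and
\[
\Pi:=\left[\frac12\begin{pmatrix}\Ibf&O\\O\tp&\Ibf\end{pmatrix}\right]^{\otimes r},\qquad K:=\Pi-\frac\alpha2\Ibf.
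\]
Then $\Pi$ is an orthogonal projection of order $n=(2m)^r$. Its diagonal entries equal $\alpha$, and its other entries are at most $\alpha/\sqrt m$ in modulus. The $k\times k$ principal submatrices of $K$ are therefore diagonally dominant, and hence positive semidefinite.

Let the signs be independent and uniform, let $\xi_i=s_i$ and $f_i=0$, and let every action set be $[0,M]$, with $M$ chosen below. Write the action taken on observing $s_i$ as $z_i+s_ix_i$. The expected cost is
\begin{equation}\label{eq:xz}
\sum_{i,j}K_{ij}x_ix_j+\frac\alpha2\sum_iz_i^2.
\end{equation}
For a deterministic strategy $|x_i|\leq z_i$, so $J^*_\Lscr=0$. If agent $i$ instead measures a Hermitian matrix $z_i+s_ix_i$ and plays the outcome, the cost is the expectation of the operator \eqref{eq:xz}.

Give each agent the space $L^2(\Real)$ with coordinate $X_i$. Let $a_i=X_i/2+\partial/\partial X_i$ and $N_i=a_i^\dagger a_i$. Use the nonnegative operators $(a_i^\dagger+s_i/2)(a_i+s_i/2)$, so that $x_i=X_i/2$ and $z_i=N_i+1/4$. Take the unit vector
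\[
\psi\propto\exp\big(-\tfrac14X\tp(\Ibf+3\Pi)X\big).
\]
Under $|\psi|^2$, the vector $X$ is centred Gaussian with covariance $\Ibf-\frac34\Pi$, and $\zeta_i:=(\Pi X)_i$ has variance $\alpha/4$. Differentiation gives
\[
a_i\psi=-\tfrac32\zeta_i\psi,\qquad a_i^2\psi=\big(\tfrac94\zeta_i^2-\tfrac32\alpha\big)\psi.
\]
Hence $\|N_i\psi\|^2=\|a_i^2\psi\|^2+\|a_i\psi\|^2=O(\alpha)$, with an absolute constant. Since $\Tr\Pi=\alpha n$, the expectation of \eqref{eq:xz} divided by $\alpha n$ is
\[
\frac1{16}-\frac18\Big(1-\frac{3\alpha}4\Big)+\frac12\Big(\frac14+O(\sqrt\alpha)\Big)^2.
\]
This tends to $-1/32$, so it is negative for large $r$. Fix such an $r$.

It remains to pass to finite dimensions. Project $\psi$ onto the span of the Hermite functions with all $N_i<L$, and normalise. These vectors converge to $\psi$ in the Schwartz topology, so the expectation is still negative for large $L$. Each action operator raises $N_i$ by at most one. Compressing the operators to $N_i\leq L$ therefore leaves the expectation unchanged. The compressions are positive semidefinite matrices, and we take $M$ to bound their eigenvalues.
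\end{IEEEproof}

\section{Conclusion}
In our quadratic classes the coordination dilemma describes the no-signalling advantage exactly, but it does not describe the quantum advantage. Entanglement gains nothing on the mirror convex cone, which for three or more agents is strictly larger than the convex one. For the families of Proposition~\ref{prop:families}, and to leading order for smooth estimation by averaging, the quantum advantage is decided by pairs of agents. None of these eliminations of nonconvex classes could be obtained from the no-signalling relaxation.

Two questions remain open. We have not classified the matrices that are pairwise convex but not mirror convex; Proposition~\ref{prop:collective} shows that some of them admit an advantage. Also, our exact results need convex action sets. For finite action sets we prove only the bound of Corollary~\ref{cor:binary}, and we do not know whether a cost with finitely many actions can separate the two advantages over all information structures.

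\appendices
\section{Proofs of the Propositions in Section~\ref{sec:mirror}}\label{app:mirror}
\subsection{Proof of Proposition~\ref{prop:invariance}}
The mirror is linear and commutes with $K\mapsto T\tp KT$ for block diagonal $T$. This gives the first two claims. On two agents the mirror is conjugation by $\diag(\Ibf,-\Ibf)$. So if $A,B\succeq0$, the restrictions of $A$ and $\widetilde B$ to any pair are both positive semidefinite.

\subsection{Proof of Proposition~\ref{prop:families}}
(a) Pairwise convexity means $R+S\succeq0$ and $R-S\succeq0$. Take
\[
A=\one\one\tp\otimes\frac{R+S}2,\qquad B=\one\one\tp\otimes\frac{R-S}2.
\]
Then $A+\widetilde B$ has diagonal blocks $R$ and off-diagonal blocks $S$.

In the other cases the actions are scalar. If $K_{ii}=0$, pairwise convexity makes row $i$ zero, and we delete it. A diagonal change of variables then gives $K_{ii}=1$ and $|K_{ij}|\leq1$, and preserves the forms in (c) and (d). If at most two agents remain, then $K\succeq0$ and there is nothing to prove.

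(b) The triple $(K_{12},K_{13},K_{23})$ lies in $[-1,1]^3$. By convexity of the cone it suffices to treat the vertices of this cube. If the three signs have product $1$, then $K=vv\tp$ for a sign vector $v$. If their product is $-1$, then $K$ is the mirror of such a matrix.

(c) and (d). Suppose first that $K_{1j}=w_j$ and $K_{jk}=\omega w_jw_k$ for distinct $j,k\geq2$, with $|w_j|\leq1$ and $|\omega|\leq1$. Put $v_\pm=(1,\pm w_2,\dots,\pm w_n)\tp$ and
\begin{align*}
A&=\tfrac{1+\omega}2\,v_+v_+\tp+\diag(0,1-w_2^2,\dots,1-w_n^2),\\
B&=\tfrac{1-\omega}2\,v_-v_-\tp.
\end{align*}
Comparing entries shows that $K=A+\widetilde B$. The choice $\omega=0$ proves (d).

For (c), number the agents so that $|a_1|$ is largest. If $|a_1|>1$, use the decomposition above with $w_j=\sigma a_1a_j$ and $\omega=\sigma/a_1^2$. If $|a_1|\leq1$, then $aa\tp+\diag(1-a_1^2,\dots,1-a_n^2)$ is positive semidefinite, and $K$ is either this matrix or its mirror.

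\section{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}
We use Carath\'eodory's inequality. If $F(z)=1+\sum_{k\geq1}F_kz^k$ is entire and $\re F\leq M$ on $|z|\leq R$, then
\begin{equation}\label{eq:cara}
|F_k|\leq2(M-1)R^{-k},\qquad k\geq1.
\end{equation}
We also use $e^a\leq1+a+a^2$ for $|a|\leq1$, which gives $e^a-1\leq2a$ on $[0,1]$.

Fix a unit vector $v$ and let $y_i=s_i\,v\cdot(u_i-m_i)/n$. Then $\mu_i[y_i]=0$, $|y_i|\leq2/n$ and $\sum_i\mu_i[y_i^2]\leq V$. Define
\[
F(z):=\nu\big[e^{\iota z\,v\cdot Y}\big]=\nu\Big[\prod_ie^{\iota zy_i}\Big].
\]
By Lemma~\ref{lem:moments}, $F_1=0$, and $F_2=-\frac12\nu[(v\cdot Y)^2]$ satisfies $|F_2|\leq V$. Put $R=\sqrt n/4$. We claim that for every $x\geq0$,
\begin{equation}\label{eq:claim}
|F(x)-1-F_2x^2|\leq\frac{26\,Vx^3}R.
\end{equation}

\emph{Case $x\leq R/2$.} For $|z|\leq R$ we have $|2y_i\im z|\leq1$, so
\[
\mu_i\big[|e^{\iota zy_i}|^2\big]=\mu_i\big[e^{-2y_i\im z}\big]\leq1+4R^2\mu_i[y_i^2].
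\]
By \eqref{eq:finner} and $2R^2V\leq1/8$,
\[
|F(z)|\leq e^{2R^2V}\leq1+4R^2V.
\]
Then \eqref{eq:cara} gives $|F_k|\leq8VR^{2-k}$. Summing over $k\geq3$ bounds the left side of \eqref{eq:claim} by $16Vx^3/R$.

\emph{Case $x>R/2$.} We first show that
\begin{equation}\label{eq:global}
|F(x)-1|\leq12x^2V.
\end{equation}
By \eqref{eq:finner}, $|F(x)|\leq1$, so we may assume $x^2V\leq1/6$. Let $g_i=e^{\iota xy_i}-1$. Then
\[
|\mu_i[g_i]|\leq\tfrac12x^2\mu_i[y_i^2],\qquad\mu_i[|g_i|^2]\leq x^2\mu_i[y_i^2].
\]
For $|z|\leq2$ it follows that $\mu_i[|1+zg_i|^2]\leq1+6x^2\mu_i[y_i^2]$. On this disc the polynomial $\Phi(z):=\nu[\prod_i(1+zg_i)]$ therefore satisfies
\[
|\Phi(z)|\leq e^{3x^2V}\leq1+6x^2V.
\]
Since $\Phi(0)=1$ and $\Phi(1)=F(x)$, summing \eqref{eq:cara} for $\Phi$, with radius $2$, proves \eqref{eq:global}. The left side of \eqref{eq:claim} is thus at most $13x^2V\leq26Vx^3/R$.

As $v$ was arbitrary, \eqref{eq:claim} says that for every $t\in\Real^d$,
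\[
\Big|\nu[e^{\iota t\cdot Y}]-1+\tfrac12\nu[(t\cdot Y)^2]\Big|\leq\frac{104\,V|t|^3}{\sqrt n}.
\]
Integrate the expression inside the modulus against $e^{\iota t\cdot y}\hat h(dt)$. For the polynomial part of \eqref{eq:fourier} the second-order expansion is exact, and $\nu[Y]=0$. Adding the two parts and taking real parts proves the lemma.

\section{Proof of Lemma~\ref{lem:ns}}\label{app:ns}
Following the idea of~\cite{cmm}, we truncate a slowly decaying correlation on a space whose small subsets lift consistently to a Hamming space.

Choose $\varrho\in(0,1)$, and then an integer $L\geq2$, so that
\begin{equation}\label{eq:params}
\frac2\pi\arcsin\frac{\varrho^2}{1+n\varrho^L}\geq1-\epsilon.
\end{equation}
Let $r=4nL$, and let $q>r$ be a power of two with $(r/q)^2\leq\epsilon$. Fix a nontrivial additive character $\chi:\Fbb_q\to\{-1,1\}$, and put $v(t)=(1,t,\dots,t^{r-1})$ for $t\in\Fbb_q$.

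\subsection{The prior}
Nature draws $x\in\Fbb_q^r$ and $a_i,t_i\in\Fbb_q$, for $1\leq i\leq n$, independently and uniformly. It sets
\[
\xi_i=x+a_iv(t_i),\qquad s_i=\chi(a_it_i^r).
\]

\subsection{Deterministic strategies}
For $\gamma:\Fbb_q^r\to\Real$, let
\[
(T\gamma)(x):=\Ebb_{a,t}\big[\chi(at^r)\,\gamma(x+av(t))\big].
\]
The characters $x\mapsto\chi(w\cdot x)$, $w\in\Fbb_q^r$, form an orthonormal eigenbasis of $T$ for the uniform distribution. Averaging over $a$ shows that the eigenvalue is the fraction of $t$ with $t^r+w\cdot v(t)=0$, which is at most $r/q$. The pairs $(\xi_i,s_i)$ are independent given $x$. So if $|\gamma_i|,|\gamma_j|\leq1$ and $i\neq j$,
\[
|\Ebb[s_is_j\gamma_i(\xi_i)\gamma_j(\xi_j)]|=|\langle T\gamma_i,T\gamma_j\rangle|\leq(r/q)^2.
\]
This proves part 1).

\subsection{The no-signalling strategy}
Any $r$ of the vectors $v(t)$ are linearly independent, by Vandermonde's determinant. Hence a vector $y\in\Fbb_q^r$ has at most one representation $y=\sum_tc_tv(t)$ with at most $r/2$ nonzero coefficients. If it has one, let $d(y)$ be the number of nonzero coefficients and let $\sigma(y)=\chi(\sum_tc_tt^r)$. Otherwise let $d(y)=\infty$. Define
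\[
\Gamma(y):=\begin{cases}\sigma(y)\varrho^{d(y)}&\text{if }d(y)\leq L,\\0&\text{otherwise.}\end{cases}
\]
We claim that for \emph{every} $\xi\in(\Fbb_q^r)^n$,
\begin{equation}\label{eq:psd}
C(\xi):=\big[\Gamma(\xi_i-\xi_j)\big]_{i,j}+n\varrho^L\Ibf\succeq0.
\end{equation}

Join agents $i$ and $j$ if $d(\xi_i-\xi_j)\leq L$. In each connected component pick an agent $o$. For $i$ in this component, $\xi_i-\xi_o$ has a representation $c^i$ with at most $nL$ nonzero coefficients. Then $c^i-c^j$ has at most $r/2$, so it is the unique short representation of $\xi_i-\xi_j$. Consequently $d(\xi_i-\xi_j)$ is the Hamming distance $d_H(c^i,c^j)$, and
\[
\sigma(\xi_i-\xi_j)=\sigma(\xi_i-\xi_o)\,\sigma(\xi_j-\xi_o).
\]
The kernel $\varrho^{d_H(c,c')}$ is positive semidefinite, because it is the product over $t$ of the kernels $\varrho+(1-\varrho)1\{c_t=c'_t\}$. So the matrix with entries $\sigma(\xi_i-\xi_j)\varrho^{d(\xi_i-\xi_j)}$ within components, and zero across components, is positive semidefinite. It differs from $[\Gamma(\xi_i-\xi_j)]$ by at most $\varrho^L$ in each entry, and hence by at most $n\varrho^L$ in operator norm. This proves \eqref{eq:psd}.

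Given $\xi$, draw a centred Gaussian vector $Z$ with covariance $C(\xi)$, and let $\tau_i$ be the sign of $Z_i$. A principal submatrix of $C(\xi)$ depends only on the observations of the corresponding agents, so this strategy is no-signalling. Under the prior, $d(\xi_i-\xi_j)\leq2$ and $\sigma(\xi_i-\xi_j)=s_is_j$. Given nature's draw, the correlation coefficient of $s_iZ_i$ and $s_jZ_j$ is therefore at least $\varrho^2/(1+n\varrho^L)$. The signs of two centred jointly Gaussian variables with correlation coefficient $\omega$ have expected product $\frac2\pi\arcsin\omega$. Part 2) now follows from \eqref{eq:params}.

\end{document}
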